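# Cascade Partial Linearization of Planar Revolute Manipulators Stops at Two Coupled Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change of velocity coordinates turns the two-link manipulator into a cascade, in which each unmeasured state has affine dynamics once the preceding ones are known. It has been suggested that this construction extends to more degrees of freedom. This paper determines exactly how far it extends for planar revolute chains and trees whose links have positive moments of inertia. The transformation may be local, nonlinear in the velocities and of any dimension, provided that the coefficient matrices of the cascade do not depend on the torque. We prove that every such transformation factors through one explicit matrix. A serial arm admits a complete cascade if and only if all links after the second are statically balanced. If it has at least three links and the last is unbalanced, then a cascade contains no velocity information beyond the angular momentum. There are no exceptional parameter values.

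## I. Introduction

The Coriolis and centrifugal torques of a manipulator are quadratic in the velocities, which makes global design difficult when only positions are measured. A standard remedy is to change the velocity coordinates. Removing the quadratic terms by a change of position coordinates requires a flat inertia metric [2]. More general linear changes of velocity are studied in [3], [4]. Chang and McLenaghan [5] proved that they remove all quadratic terms exactly when the Killing vector fields span every tangent space. This already fails for two links [6].

A weaker goal is to arrange the quadratic terms in a cascade. This was achieved for families of systems with two degrees of freedom in [7]. Yang, Fang, Chen, Jiang and Cao [1] gave an upper triangular transformation for the two-link arm and based a distributed output-feedback design on it. Their Remark 4 proposes the same approach for $n>2$ degrees of freedom and leaves the resulting partial differential equations open.

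The criterion of [5] does not decide this question, because it governs only the first stage of a cascade. The second stage need only be conserved along the free motions on which the first stage vanishes. It may also depend on the cyclic angle, so it need not come from a Killing field of the reduced metric. Nonintegrability of three-link pendula has been studied numerically [8] and, for a branched pendulum, analytically [9]. Those works concern meromorphic integrals of three-mass systems, whereas here integrals must be excluded on arbitrarily small sets and for every number of links.

The goal of this paper is to settle the question for planar revolute mechanisms with positive link inertias, for cascades whose coefficient matrices do not depend on the torque. The links split into inertially coupled groups. We show that a group of one or two links can be placed entirely in a cascade, while a larger group contributes only its angular momentum. Thus a coupled arm with $n\ge3$ links always leaves $n-1$ velocities outside the cascade.

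The proof sends one link angle to complex infinity and solves the limiting equations by Laurent series. The prolongation of the Killing equation [10] and Floquet expansions are classical tools, and the limit is in the spirit of Penrose's plane-wave limit [11].

Section II gives the model and formulates the problem. Section III studies motions with zero angular momentum. The main results are in Section IV, followed by examples in Section V and conclusions in Section VI.

*Notations:* $\mathrm i=\sqrt{-1}$, $e_j$ is the $j$th unit vector and $\mathbf 1$ is the vector of ones. The superscript $T$ denotes transposition without conjugation. For angles $q_j$ we write $x_j=\mathrm iq_j$, $w_j=e^{x_j}$, $v_j=1/w_j$ and $\partial_j=\partial/\partial x_j$. For a complex vector $\kappa$, the monomial $w^\kappa$ is $e^{\kappa^Tx}$, and $\hat F(\kappa)$ is its coefficient in a series $F$.

## II. Partial Linearization

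### A. Dynamics of Planar Manipulators

Consider a planar tree of $n$ rigid links, connected to each other and to the ground by revolute joints:

$$M(q)\ddot q+C(q,\dot q)\dot q=u,\qquad u=\tau-G(q)\in\mathbb R^n. \tag{1}$$

Here $q$ is the vector of absolute link angles, which differs from the vector of joint angles by a constant linear map. Motions with $u=0$ are called *free*.

Identify the plane with $\mathbb C$. The center of mass of link $k$ has velocity $b_k^T\dot w$ for a constant vector $b_k$. With masses $m_k$ and moments of inertia $J_k$,

$$\dot q^TM\dot q=\dot w^TH\dot v,\qquad H=\sum_km_kb_k\bar b_k^T+\operatorname{diag}\{J_k\}. \tag{2}$$

Hence $M_{jk}=\operatorname{Re}(H_{jk}w_jv_k)$.

**Assumption 1.** The Hermitian matrix $H$ is positive definite.

This holds whenever all $J_k>0$. The *coupling graph* $\mathbb G$ has vertices $1,\dots,n$, and distinct vertices $j,k$ are adjacent when $H_{jk}\ne0$. System (1) splits into independent subsystems, one for each component $\mathcal C$ of $\mathbb G$.

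For a serial arm, let $l_k>0$ be the link lengths. Let $l_{ck}\in\mathbb C$ locate the center of mass of link $k$ relative to joint $k$, in the link frame. Then

$$H_{jk}=l_j\bar h_k\quad(j<k),\qquad h_k=m_kl_{ck}+l_k\sum_{s>k}m_s. \tag{3}$$

Link $k$ is *statically balanced* if $h_k=0$.

### B. Coordinate Transformation

The angular momentum $p_{\mathcal C}=\sum_{j\in\mathcal C}(M\dot q)_j$ of a component satisfies

$$\dot p_{\mathcal C}=\sum_{j\in\mathcal C}u_j. \tag{4}$$

Let $M_{\mathcal C}$ be the corresponding block of $M$ and let $I_{\mathcal C}=\mathbf 1^TM_{\mathcal C}\mathbf 1$. If $\mathcal C=\{j,k\}$, set $\psi=q_k-q_j$ and $\zeta_{\mathcal C}=\sqrt{\det M_{\mathcal C}/I_{\mathcal C}}\,\dot\psi$. The pair $(p_{\mathcal C},\zeta_{\mathcal C})$ is the transformation of [1]. The kinetic energy of the component is $(p_{\mathcal C}^2/I_{\mathcal C}+\zeta_{\mathcal C}^2)/2$, and its conservation along free motions gives

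$$\dot\zeta_{\mathcal C}=\frac{dI_{\mathcal C}/d\psi}{2I_{\mathcal C}\sqrt{I_{\mathcal C}\det M_{\mathcal C}}}\,p_{\mathcal C}^2+D_{\mathcal C}(q)u \tag{5}$$

for a row vector $D_{\mathcal C}$.

Let $T(q)\dot q$ list all the momenta $p_{\mathcal C}$, followed by the variables $\zeta_{\mathcal C}$ of the two-link components. The matrix $T(q)$ has rank

$$r^*=n-\sum_{|\mathcal C|\ge3}(|\mathcal C|-1). \tag{6}$$

### C. Problem Formulation

**Definition 1.** A *cascade* on a nonempty open set $U\subset\mathbb R^n$ is a smooth map $z=\Phi(q,\dot q)$ on $U\times\mathbb R^n$, with finitely many vector blocks $z_s=\Phi_s(q,\dot q)$, such that for all states and inputs

$$\dot z_s=A_s(q,z_{<s})z_s+L_s(q,z_{<s})\dot q+f_s(q,z_{<s},u), \tag{7}$$

where $z_{<s}=(z_1,\dots,z_{s-1})$. It is *complete* if $\Phi(q,\cdot)$ is injective for every $q\in U$.

By (4) and (5), $T(q)\dot q$ is a cascade. The problem is whether any cascade contains more velocity information.

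**Remark 1.** The observer in [1] uses the ordering in (7): the first error subsystem is independent of the second. Merely removing the products $\dot q_j\dot q_k$, $j\ne k$, is always possible, since they do not occur when (1) is written in absolute angles.

## III. Motions With Zero Angular Momentum

This section shows that the free motions of a coupled group with zero angular momentum have no nonzero first integral linear in the velocities. Assumption 1 and the following assumption hold throughout the section.

**Assumption 2.** The graph $\mathbb G$ is connected and $n\ge3$.

### A. A Limit System

**Lemma 1.** Some vertex has at least two neighbors both in $\mathbb G$ and in the graph of $K=H^{-1}$.

*Proof.* The graph of $K$ is connected, because inversion preserves block diagonal structure. If it has no vertex of degree one, take any vertex of degree at least two in $\mathbb G$.

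Otherwise, let $k$ be the only neighbor of $j$ in the graph of $K$. Since $n\ge3$, the vertex $k$ has another neighbor in that graph. From $HKe_j=e_j$,

$$H_{sj}K_{jj}+H_{sk}K_{kj}=0\qquad(s\ne j).$$

Taking $s=k$ gives $H_{kj}\ne0$. Some $s\notin\{j,k\}$ is adjacent in $\mathbb G$ to $j$ or $k$, and the same identity then gives $H_{sk}\ne0$. Thus $k$ is the required vertex. ∎

Relabel this vertex as $n$ and put $N=n-1$. In the rest of the section, the vectors $x,w,v$ consist of their first $N$ entries. Let $B$ be the leading $N\times N$ block of $H$, and set

$$g=(H_{n1},\dots,H_{nN})^T,\qquad d=B^{-T}g.$$

Since $d_j=-K_{nj}/K_{nn}$, *each of $g$ and $d$ has at least two nonzero entries*. Define

$$\ell=g^Tv,\quad \ell^*=\bar g^Tw,\quad \varpi=w^TB\dot v-\dot w^TBv,\quad \varepsilon=v_n,\quad \lambda=\ddot w_n.$$

By (2), the free equations of motion are

$$\begin{aligned}w_j(B\ddot v)_j-v_j(B^T\ddot w)_j-g_jv_j\lambda&=-\bar g_jw_j\ddot\varepsilon\qquad(j\le N),\\ \ddot\ell&=-H_{nn}\ddot\varepsilon+\varepsilon^2(\ddot\ell^*+H_{nn}\lambda),\end{aligned} \tag{8}$$

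where $\ddot\varepsilon=2\varepsilon\dot x_n^2-\varepsilon^2\lambda$. The angular momentum vanishes exactly when

$$(\ell+2H_{nn}\varepsilon+\ell^*\varepsilon^2)\dot x_n=\dot\ell+\varepsilon\varpi-\varepsilon^2\dot\ell^*. \tag{9}$$

These equations make sense for complex angles. At $\varepsilon=0$, (8) becomes the *limit system*

$$w_j(B\ddot v)_j-v_j(B^T\ddot w)_j-g_jv_j\lambda=0,\qquad \ddot\ell=0. \tag{10}$$

This is a linear system for $(\ddot x,\lambda)$. Up to sign, its matrix is the leading $N\times N$ block of $2M$, bordered by the vector $(g_jv_j)$. Its determinant $\Delta$ is a Laurent polynomial in $w$. At real angles for which every $g_jv_j$ is real, positivity of $M$ gives $\Delta\ne0$.

Choose a ball of values of $\operatorname{Re}x$ on which one monomial of $\ell\Delta$ has modulus more than twice the sum of the moduli of the others. Let $\mathcal T\subset\mathbb C^N$ be the set of $x$ with real part in this ball. Then $\ell$ and $\Delta$ are bounded away from zero on $\mathcal T$. A prime will denote the time derivative along (10).

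### B. Linear Integrals of the Limit System

**Lemma 2.** Let $\theta=\sum_{j\le N}\theta_j(x)\dot x_j$, where the $\theta_j$ are holomorphic on $\mathcal T$ with Laurent expansions $\sum_\kappa\hat\theta_j(\kappa)w^\kappa$. Suppose that all exponents lie in one coset of $\mathbb Z^N$ in $\mathbb C^N$ and have the same degree $\mathbf 1^T\kappa=\mu$. If

$$\theta'+c\lambda=0 \tag{11}$$

for a constant $c$, then $c=0$ and $\theta$ is a constant multiple of $\dot\ell$.

*Proof.* Since $\Delta\ne0$, there is a unique combination of the equations (10), with multipliers $X_1,\dots,X_N,\varphi$, whose coefficients of $\ddot x_j$ and $\lambda$ are $\theta_j$ and $c$. Put $P_j=w_jX_j$ and $Q_j=-v_jX_j$. The combination reads $\alpha^T\ddot v+\beta^T\ddot w+c\lambda=0$, where

$$\beta=BQ,\quad \alpha=B^TP+\varphi g,\quad P_j=-w_j^2Q_j,\quad g^TQ=d^T\beta=c, \tag{12}$$

and $\theta_j=w_j\beta_j-v_j\alpha_j$. Subtracting it from (11) leaves

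$$\sum_{j,k}\partial_k\theta_j\,\dot x_j\dot x_k=\sum_j(w_j\beta_j+v_j\alpha_j)\dot x_j^2.$$

Therefore

$$\partial_k\theta_j+\partial_j\theta_k=0\quad(j\ne k), \tag{13}$$

$$2\beta_j=v_j(\partial_j+1)\theta_j,\qquad 2\alpha_j=w_j(\partial_j-1)\theta_j. \tag{14}$$

Equation (13) says that $\kappa_k\hat\theta_j+\kappa_j\hat\theta_k=0$. Thus a nonconstant monomial of $\theta_j$ involves $w_j$. It cannot involve three variables, since three numbers $\hat\theta_j/\kappa_j$ that are pairwise opposite must vanish. Together with (12) and (14), this gives two rules.

- **(R1)** A monomial of $\theta_j$, $\alpha_j$ or $\beta_j$ involves at most one variable other than $w_j$. A monomial of $Q$ involves at most two variables.
- **(R2)** If a monomial is absent from $\alpha$, its coefficient in $P$ is a multiple of $d$. In particular, that coefficient cannot have exactly one nonzero entry.

We show in three steps that $Q=0$.

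*Step 1: A recurrence.* Fix $j\ne k$. We claim that there are constants $(\rho_1,\rho_2)\ne(0,0)$ such that

$$\rho_1\hat\beta_j(\kappa)+\rho_2\hat\beta_k(\kappa)=0 \tag{15}$$

whenever $w^\kappa$ involves exactly $w_j$ and $w_k$. If $(d_j,d_k)\ne(0,0)$, this follows from $d^T\beta=c$ and (R1).

Suppose that $d_j=d_k=0$. There is an $r\notin\{j,k\}$ with $((B^{-1})_{rj},(B^{-1})_{rk})\ne(0,0)$. Otherwise $\{j,k\}$ would be a diagonal block of $B$ with $g_j=g_k=0$, contrary to connectedness. The monomial $w_r^2w^\kappa$ is absent from $\alpha$, and its coefficient in $P$ vanishes outside the entries $j,k,r$. Since $d$ has a nonzero entry outside these, (R2) gives $\hat Q_r(\kappa)=0$. This is (15).

Write $(a,b)$ for the exponent of $w_j^aw_k^b$. The function $\partial_k\theta_j=-\partial_j\theta_k$ has the form $\sum_a\omega_aw_j^aw_k^b$, where $b=\mu-a$ and

$$\omega_a=b\,\hat\theta_j(a,b)=-a\,\hat\theta_k(a,b). \tag{16}$$

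In particular, $\omega_a=0$ when $ab=0$. Apply (15) at $(a-1,b)$, use (14), and multiply by $2(a-1)b$. This gives

$$\rho_1(a^2-1)\omega_a=\rho_2\big((b+1)^2-1\big)\omega_{a-1}. \tag{17}$$

If $(a-1)b=0$, both sides vanish, so (17) holds for every $a$.

*Step 2: The only mixed monomials of $\theta$ are $w_j^{\pm1}w_k^{\pm1}$.* Let $\mathcal S$ be the set of $a$ with $\omega_a\ne0$ and $(a,b)\notin\{\pm1\}^2$. Suppose that $\mathcal S$ is nonempty.

If $\rho_1\rho_2=0$, then $\mathcal S$ is finite by (17). If $\rho_1\rho_2\ne0$, it cannot be unbounded in both directions. Indeed, $\omega_a/\omega_{a-1}$ would then tend to $\rho_2/\rho_1$ at both ends, and the series would converge on no open annulus in $w_j/w_k$. After exchanging $j$ and $k$ if necessary, we may therefore assume that $\rho_2\ne0$ and that $\mathcal S$ has an element $a$ of largest real part.

Maximality gives $((a+1)^2-1)\omega_{a+1}=0$. By (17) at $a+1$, we obtain $b=\pm1$, and hence $a\notin\{0,\pm1\}$. Since $b-1\ne\pm1$, we have $\omega_{a+1}=0$. Also, $\omega_{a+2}$ can be nonzero only if $a=-3$. By (14) and (16),

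$$2\hat\beta_j(a+1,b-2)=\frac{(a+3)\omega_{a+2}}{b-2}=0,\qquad 2\hat\beta_k(a+1,b-2)=-\frac{b\,\omega_{a+1}}{a+1}=0.$$

Thus $\hat Q(a+1,b-2)=0$ by (R1).

Put $t=\hat\theta_j(a,b)\ne0$ and $y=\hat Q(a-1,b)$. We have found that

$$\hat P(a+1,b)=-y_je_j,\qquad \hat\alpha(a+1,b)=\tfrac12(a-1)t\,e_j.$$

Equation (12) now gives

$$\tfrac12(a-1)t\,e_j=-y_jB^Te_j+\hat\varphi(a+1,b)\,g. \tag{18}$$

Multiply by $y^T$ and use $g^Ty=0$ and $(By)_j=\tfrac12(a+1)t$. The result is $a\,t\,y_j=0$, so $y_j=0$. Then (18) makes $g$ a multiple of $e_j$, a contradiction. Hence $\mathcal S$ is empty.

*Step 3: The remaining monomials.* By Step 2 and (14), each entry of $\alpha$ is a combination of the monomials $w_j^{\mu+1}$, and $Q_r=\sum_jW_{rj}w_j^{\mu-1}$ for constants $W_{rj}$.

If $\mu=1$, then $\alpha=0$ and $Q$ is constant. Applying (R2) to $w_r^2$ gives $Q=0$.

Let $\mu\ne1$ and $r\ne j$. The monomial $w_r^2w_j^{\mu-1}$ is absent from $\alpha$.

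- If $\mu\ne3$, its coefficient in $P$ is $-W_{rj}e_r$, so $W_{rj}=0$ by (R2).
- If $\mu=3$, the coefficient is $-W_{rj}e_r-W_{jr}e_j$, which by (R2) can be nonzero only if $d_rd_j\ne0$. Here $\beta_s=t_sw_s^2$ for constants $t_s$, and $d^T\beta=c$ gives $d_st_s=0$. So $d_rd_j\ne0$ forces $t_r=t_j=0$. As $W_{rj}=(B^{-1})_{rj}t_j$, we again get $W_{rj}=0$.

Consequently $Q_r=W_{rr}w_r^{\mu-1}$, and $g^TQ=c$ gives $g_rW_{rr}=0$.

Suppose that $W_{rr}\ne0$, so that $g_r=0$. By (14), $\partial_r\alpha_r=w_r^2\partial_r\beta_r$. By (12), this reads

$$-(\mu+1)B_{rr}W_{rr}=(\mu-1)B_{rr}W_{rr},$$

and hence $\mu=0$. For $j\ne r$, the coefficients of $v_rw_j$ in $\theta_r$ and $\theta_j$ are then $B_{jr}W_{jj}$ and $B_{jr}W_{rr}$. They are equal by (13). Thus no edge of $\mathbb G$ leaves the set $\{r\le N:W_{rr}\ne0\}$, and this set is empty by connectedness.

In all cases $Q=0$. Hence $P=0$, $c=0$ and $\theta=\varphi\dot\ell$. Finally, (11) and $\ddot\ell=0$ show that $\varphi$ is constant. ∎

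### C. Linear Integrals of the Manipulator

Let $\mathbb K$ be the field of complex rational functions of $w_1,\dots,w_n$ that are homogeneous of degree zero. Solving (8) and (9) gives

$$\dot x_n=\sum_{j\le N}Y_j\dot x_j,\qquad \ddot x_m=-\sum_{j,k\le N}\Gamma^m_{jk}\dot x_j\dot x_k\quad(m\le N),$$

with $Y_j$ and $\Gamma^m_{jk}=\Gamma^m_{kj}$ in $\mathbb K$. These coefficients are *regular*, meaning holomorphic in $(x,\varepsilon)$ on $\mathcal T\times\{|\varepsilon|<\varepsilon_0\}$ for some $\varepsilon_0>0$.

Put $D_j=\partial_j+Y_j\partial_n$. Along free motions with zero momentum, the derivative of $\Theta=\sum_{j\le N}\Theta_j(x,x_n)\dot x_j$ is $\sum_{j,k}R_{jk}\dot x_j\dot x_k$, where

$$R_{jk}=\tfrac12(D_j\Theta_k+D_k\Theta_j)-\sum_m\Gamma^m_{jk}\Theta_m. \tag{19}$$

**Lemma 3.** There are linear differential operators $\mathcal L_m^{jk}$ with coefficients in $\mathbb K$ such that every smooth $\Theta$ satisfies

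$$\Theta_m=\sum_{j,k}\mathcal L_m^{jk}R_{jk} \tag{20}$$

away from the poles. In particular, let a smooth function, linear in $\dot q$, be defined over an open set of real configurations. If it is constant along the free motions with zero momentum, then it vanishes on all velocities with zero momentum.

*Proof.* Regard the $\Theta_j$ as formal symbols. Let $\mathcal M$ be the space of $\mathbb K$-linear combinations of these symbols and their derivatives, modulo the relations $R_{jk}=0$ and all their derivatives. Identity (20) is the statement that $\mathcal M=0$. The last assertion follows from (20) by continuity, since the real poles are nowhere dense.

*Step 1: Prolongation.* The operator $Z=\partial_1+\dots+\partial_n$ commutes with $\mathbb K$ and with every $\partial_j$. At $\varepsilon=0$ we have $Y_j=-g_jv_j/\ell$, so $1-\sum_jY_j=2$ there. Hence every $\partial_j$ and every commutator $[D_j,D_k]$ is a combination of $D_1,\dots,D_N,Z$ with regular coefficients.

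Let $S$ be the vector of all $\Theta_j$ and $D_k\Theta_j$. Modulo regular combinations of the entries of $S$ and $ZS$, the array $D_mD_j\Theta_k$ is symmetric in $m,j$ and, by (19), skew in $j,k$. An array with both symmetries is zero. Thus, in $\mathcal M$,

$$\partial_jS=(E_j+F_jZ)S,\qquad j=1,\dots,n, \tag{21}$$

with regular matrices $E_j,F_j$. In particular, the entries of $S$ generate $\mathcal M$ over the polynomial ring $\mathbb K[Z]$.

*Step 2: A solution near $\varepsilon=0$.* Let $\gamma\in\mathbb C$ be such that $V=\mathcal M/(Z-\gamma)\mathcal M$ is nonzero. We shall prove that $\gamma=-1$.

Choose a $\mathbb K$-basis of $V$ among the entries of $S$. The $\partial_j$ commute on $V$, so their action on this basis defines a completely integrable linear system. By the Frobenius theorem, it has a nonzero holomorphic solution near any point off a finite union of polar sets. We obtain a nonzero local solution of

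$$R_{jk}=0,\qquad Z\Theta_j=\gamma\Theta_j \tag{22}$$

near some point of the convex domain $\Omega=\mathcal T\times\{\operatorname{Re}x_n>-\log\varepsilon_0\}$.

With $Z=\gamma$, the system (21) is linear with coefficients holomorphic on $\Omega$. Integration along segments extends the solution to $\Omega$, and (22) persists by the identity theorem. A solution is determined by the value of $S$ at one point. The solutions of (22) on $\Omega$ therefore form a nonzero finite-dimensional space.

The commuting shifts $x_j\mapsto x_j+2\pi\mathrm i$ act on this space. Let $\Theta$ be a common eigenvector and put $\chi=\varepsilon\ell$. For a suitable $\sigma\in\mathbb C$, the form $\chi^\sigma\Theta$ is single valued in $\varepsilon$. Gronwall's inequality, applied to (21) with $j=n$, shows that it has at most a pole at $\varepsilon=0$. After changing $\sigma$ by an integer,

$$\Theta=\chi^{-\sigma}\big(\theta+\chi\eta+O(\chi^2)\big),\qquad\theta\ne0. \tag{23}$$

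The forms $\theta$ and $\eta$ are holomorphic on $\mathcal T$ and have the same multipliers under the shifts. Since $Z\chi=-2\chi$, their degrees are $\gamma-2\sigma$ and $\gamma-2\sigma+2$. They thus have expansions of the kind required in Lemma 2.

*Step 3: The first two orders.* From (8) and (9),

$$\frac{\dot\chi}{\chi}=-\chi\Big(\frac{\varpi}{\ell^2}-\frac{2H_{nn}\dot\ell}{\ell^3}\Big)+O(\chi^2),\qquad \ddot\ell=-\frac{2H_{nn}\dot\ell^2}{\ell^3}\chi+O(\chi^2).$$

The leading order of $\dot\Theta=0$ is $\theta'=0$. By Lemma 2, we may normalize $\theta=\dot\ell$. It follows that $\gamma-2\sigma=-1$, and that $\eta$ is periodic and of degree one. The next order is

$$\eta'+\sigma\frac{\varpi\dot\ell}{\ell^2}-2(\sigma+1)H_{nn}\frac{\dot\ell^2}{\ell^3}=0. \tag{24}$$

Summing the first $N$ equations of (10) gives $\varpi'=\ell\lambda$. Hence (24) can be written as

$$\Big(\eta-\sigma\frac{\varpi}{\ell}+(\sigma+1)H_{nn}\frac{\dot\ell}{\ell^2}\Big)'+\sigma\lambda=0.$$

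The form in parentheses is periodic and of degree one. A second application of Lemma 2 gives $\sigma=0$, and so $\gamma=-1$.

*Step 4: Reality.* We have shown that $\mathcal M=(Z-\gamma)\mathcal M$ for all $\gamma\ne-1$. Thus the finitely generated $\mathbb K[Z]$-module $\mathcal M$ has no free summand, and its annihilator is generated by a monic polynomial $\Pi(Z)$.

The commutator $[\partial_j,\Pi]$ also annihilates $\mathcal M$ and has lower degree, so it is zero. Therefore $\Pi$ has constant coefficients. If $\gamma\ne-1$ were a root, then $\Pi/(Z-\gamma)$ would annihilate $(Z-\gamma)\mathcal M=\mathcal M$, contrary to minimality. Hence $\Pi=(Z+1)^\nu$ for some $\nu\ge0$.

For real angles, $Y_j$ and $\mathrm i\Gamma^m_{jk}$ are real, because (1) is real. Complex conjugation on real angles preserves $\mathbb K$ and sends $\partial_j$ to $-\partial_j$. With the symbols $\Theta_j$ fixed, it sends $R_{jk}$ to $-R_{jk}$. It therefore acts on $\mathcal M$ and sends $Z$ to $-Z$. So the coprime polynomials $(1+Z)^\nu$ and $(1-Z)^\nu$ both annihilate $\mathcal M$, and $\mathcal M=0$. ∎

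## IV. Main Results

The graph $\mathbb G$ is now arbitrary.

**Theorem 1.** Under Assumption 1, every cascade (7) of system (1), on any nonempty open set, has the form

$$\Phi(q,\dot q)=\Psi\big(q,T(q)\dot q\big)$$

for some map $\Psi$. Consequently, the largest possible rank of $\partial\Phi/\partial\dot q$ is the number $r^*$ in (6). A complete cascade exists if and only if every component of $\mathbb G$ has at most two vertices.

*Proof.* Fix a component $\mathcal C$ with at least three vertices and write

$$\dot q_{\mathcal C}=\frac{p_{\mathcal C}}{I_{\mathcal C}}\mathbf 1+\xi,$$

so that $\xi$ has zero momentum. Let $y$ consist of $p_{\mathcal C}$ and the positions and velocities of the links outside $\mathcal C$. The state is $(q_{\mathcal C},y,\xi)$, and $\dot y$ does not depend on $\xi$. We prove by induction on $s$ that $z_s$ does not depend on $\xi$.

Assume this for $z_{<s}$. Subtracting (7) at zero input from (7) at input $u$ gives

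$$\frac{\partial\Phi_s}{\partial\dot q}M^{-1}u=f_s(q,z_{<s},u)-f_s(q,z_{<s},0).$$

Since $u$ is arbitrary, $\partial\Phi_s/\partial\dot q$ does not depend on $\xi$. Hence

$$z_s=\phi(q_{\mathcal C},y)+\Lambda(q_{\mathcal C},y)\dot q_{\mathcal C} \tag{25}$$

with smooth $\phi$ and $\Lambda$.

Now take $u=0$. The right side of (7) is affine in $\xi$. The time derivative of (25) is a polynomial of degree at most two in $\xi$. Its quadratic part is the derivative of $\Lambda\dot q_{\mathcal C}$, with $y$ held fixed, along the free motion of the component with initial velocity $\xi$. This part must vanish. Lemma 3, applied to each row of $\Lambda$ for each fixed $y$, gives $\Lambda\xi=0$. This completes the induction.

The kernel of $T(q)$ is the direct sum of the spaces of such vectors $\xi$, over the components with at least three vertices. So $\Phi(q,\cdot)$ is invariant under translation by this kernel, which proves the factorization. The other assertions follow because $T(q)\dot q$ is itself a cascade. ∎

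**Corollary 1.** A planar serial arm with positive link lengths and moments of inertia admits a complete cascade if and only if

$$h_3=h_4=\dots=h_n=0.$$

If $k\ge3$ is the last index with $h_k\ne0$, then $r^*=n-k+1$. In particular, if $n\ge3$ and $m_nl_{cn}\ne0$, every cascade is a function of the positions and the total angular momentum.

*Proof.* Let $k$ be the last index $k\ge2$ with $h_k\ne0$, or $k=1$ if there is none. By (3), vertex $k$ is adjacent to all earlier vertices, and all later vertices are isolated. Apply Theorem 1. ∎

**Remark 2.** Identity (20) also limits approximate cancellation. Under Assumptions 1 and 2, on a compact set avoiding the poles, it gives $\|R\|_{C^\nu}\ge c\,\|\Theta\|_{C^0}$ with $\nu$ and $c>0$ independent of $\Theta$. The quadratic terms of a normalized second coordinate therefore cannot be made small in $C^\nu$.

**Remark 3.** The errata to [1] use a time integral of the first transformed velocity as a state. Such states do not raise the rank. If $\Phi_s,A_s,L_s,f_s$ also depend on integrals of $z_{<s}$, append these integrals to $y$. Their derivatives do not depend on $\xi$, so the induction is unchanged.

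**Remark 4.** Theorem 1 concerns the normal form (7). It does not exclude observers of other kinds, such as the dynamically scaled observer of [12].

## V. Examples

**Example 1 (adding a link).** The two-link arm simulated in [1] has $r^*=2$. Attach a copy of its second link, so that $m_3=0.4$ and $l_{c3}=0.15$. Then $h_3=0.06$ and $r^*=1$. The rank remains one for every $l_{c3}\ne0$ and jumps to three at $l_{c3}=0$.

**Example 2 (arm on a turntable).** Let the plane of the mechanism rotate through an actuated angle $q_0$ about an axis in that plane, and let the links be symmetric about the plane. The kinetic energy gains a term $M_0(q)\dot q_0^2/2$, where we assume $M_0>0$. The variable $z_0=M_0\dot q_0$ satisfies $\dot z_0=u_0$, and (1) holds with $u$ replaced by $u+z_0^2\nabla M_0/(2M_0^2)$.

Thus $(z_0,T(q)\dot q)$ is a cascade. The proof of Theorem 1 applies with $(q_0,z_0)$ appended to $y$, because the added force does not depend on $\xi$. The largest rank is therefore $r^*+1$. In particular, the transformation of [1] does extend to the symmetric three-joint elbow manipulator. With an unbalanced third planar link, only two of the four velocities can be placed in a cascade.

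**Example 3 (torque-dependent coefficients).** The requirement that $A_s$ be independent of $u$ cannot be dropped. For a three-link arm, let $z_1$ be the total angular momentum and $I=\mathbf 1^TM\mathbf 1$. The kinetic energy is $z_1^2/(2I)+E$, where $E$ is given by a metric on the torus of the two relative angles. By uniformization, the covering plane has global coordinates $y$ in which $E=\varrho(y)\|\dot y\|^2/2$.

Put $\zeta=\varrho\dot y$. Lagrange's equations give

$$\dot\zeta=E\,\nabla\log\varrho+z_1W(y)\zeta+F,\qquad \dot E=\frac{\zeta^TF}{\varrho},\qquad F=\frac{z_1^2\nabla I}{2I^2}+D(y)u,$$

with $W$ skew-symmetric. The block $z_2=(\zeta,E)$ has affine dynamics whose matrix depends on $(q,z_1,u)$, and $(q,z_1,z_2)$ determines $\dot q$.

## VI. Conclusion

For planar revolute mechanisms with positive link inertias, we have determined all the velocity information that a cascade of the form (7) can contain. It consists of the angular momenta of the coupled groups and one further coordinate for each coupled pair. Within this class, the transformation of [1] cannot be improved by localization, by nonlinear velocity coordinates or by adding coordinates. Two questions remain open: the classification of general spatial arms, and whether torque-dependent coefficients help for four or more coupled links.

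## References

[1] Q. Yang, H. Fang, J. Chen, Z.-P. Jiang, and M. Cao, "Distributed global output-feedback control for a class of Euler-Lagrange systems," *IEEE Trans. Autom. Control*, vol. 62, no. 9, 2017. With errata: arXiv:1907.00220.

[2] N. S. Bedrossian and M. W. Spong, "Feedback linearization of robot manipulators and Riemannian curvature," *J. Robotic Systems*, vol. 12, no. 8, 1995.

[3] M. Mabrouk and J. C. Vivalda, "State transformation for Euler-Lagrange systems," in *Proc. ICINCO*, 2005.

[4] A. Venkatraman, R. Ortega, I. Sarras, and A. van der Schaft, "Speed observation and position feedback stabilization of partially linearizable mechanical systems," *IEEE Trans. Autom. Control*, vol. 55, no. 5, 2010.

[5] D. E. Chang and R. G. McLenaghan, "Geometric criteria for the quasi-linearization of the equations of motion of mechanical systems," *IEEE Trans. Autom. Control*, vol. 58, no. 4, 2013.

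[6] D. E. Chang and K. H. Choi, "Quasi-linearizability of various benchmark control mechanical systems," in *Proc. IEEE CCECE*, 2015, pp. 995–999.

[7] M. Mabrouk, "Triangular form for Euler-Lagrange systems with application to the global output tracking control," *Nonlinear Dynamics*, vol. 60, 2010.

[8] V. Salnikov, "Effective algorithm of analysis of integrability via the Ziglin's method," arXiv:1208.6252.

[9] M. Przybylska and W. Szumiński, "Non-integrability of flail triple pendulum," arXiv:1211.6045.

[10] B. Kostant, "Holonomy and the Lie algebra of infinitesimal motions of a Riemannian manifold," *Trans. Amer. Math. Soc.*, vol. 80, 1955.

[11] R. Penrose, "Any space-time has a plane wave as a limit," in *Differential Geometry and Relativity*, Reidel, 1976.

[12] A. Astolfi, R. Ortega, and A. Venkatraman, "A globally exponentially convergent immersion and invariance speed observer for mechanical systems with non-holonomic constraints," *Automatica*, vol. 46, no. 1, 2010.
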